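# THE SMALLEST MEAN SQUARED ERROR ATTAINABLE FROM A STOCHASTIC MESH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic mesh with average weights estimates portfolio risk from $n$ scenarios and $m$ paths with mean squared error (MSE) $O(1/n+1/m)$. We determine how far this can be improved by any estimator that uses the same transition densities and payoffs. For smooth risk functions and bounded payoffs, under moment and nondegeneracy conditions, we find the local minimax MSE up to constants for each model and all $m,n$. It is a sum of two resolvent quadratic forms of the conditional expectation operator. The term $1/m$ can fall as low as $1/m^2$. For $m=n=k$ the rate $1/k$ is optimal, whereas knowing the marginal density permits rates down to $1/k^2$. When $m/n$ has a positive finite limit, we also find the optimal constant for smooth and hockey-stick risk functions, under a fourth-moment condition and two regularity conditions.

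## 1 INTRODUCTION

Measuring the risk of a derivative portfolio requires the expectation of a nonlinear function of a conditional expectation. Standard nested simulation with budget $k$ has MSE of order $k^{-2/3}$ (Gordy and Juneja 2010). A stochastic mesh reuses every inner path in every outer scenario. Zhang et al. (2022) proved the bound $O(1/n+1/m)$ for likelihood-ratio weights, which require the marginal density of the paths. Feng, Liu, and Zhang (2022) gave the same bound for a version of the average weights of Broadie and Glasserman (2004), which do not. Feng and Song (2020) obtained a bound of the same form for an optimized design. These are all upper bounds for particular estimators.

A second line of work exploits known integrals. Owen and Zhou (2000) used likelihood ratios as control variates. Kong et al. (2003) treated the reference measure of a simulation as an unknown parameter, and Tan (2004) proved optimality of such control variates in that framework for finitely many densities. Growing families of control variates can beat the Monte Carlo rate (Oates et al. 2017; Portier and Segers 2019), with minimax limits over Sobolev classes studied by Blanchet et al. (2023). Bickel and Ritov (1993) and van der Vaart (1994) estimated a mixing law efficiently from a direct sample and a mixture sample when the kernel is known. The first term of our constant (5) is their efficiency bound. Mou et al. (2023) proved instance-dependent bounds in a similar spirit for linear off-policy problems.

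We borrow the control variates and the statistical viewpoint from this literature. Here, however, the target is nonlinear, the kernel is seen only on a random grid, and the likelihood ratios themselves are unknown. For smooth risk functions, bounded payoffs, and nondegenerate models whose weights have bounded conditional second moments and a finite fourth moment, we prove matching bounds for all $m,n$ (Theorem 1). Under the same conditions we find the optimal rate for $m=n$ when the marginal density is known (Theorem 2). Theorem 3 gives the optimal constant under conditions that include the one-step Black–Scholes model with a short risk horizon. As in the mesh literature, we count scenarios and paths, not weight evaluations.

Section 2 formulates the problem and Section 3 describes the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The assumptions and proofs are in the Appendix.

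## 2 PROBLEM FORMULATION

Let the scenario $X$ have law $\mu$. Given $X=x$, the inner path $Y$ has density $f(x,\cdot)$ with respect to a $\sigma$-finite measure $\lambda$. For a Markov model, $f$ is the first transition density after the risk horizon, and $\lambda$ absorbs the later dynamics. State spaces are standard Borel, and null sets are discarded. Put
$$\bar f(y)=\int f(x,y)\,\mu(dx),\qquad \nu=\bar f\lambda,\qquad w=f/\bar f .$$
The loss and the risk are $L(x)=\mathbb E[h(X,Y)\mid X=x]$ and $\alpha=\mathbb E g(L(X))$. We call $g$ *smooth* if it has a bounded second derivative. A *model* is $P=(\mu,\lambda,f,h)$.

The mesh consists of independent draws $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$, with empirical laws $\hat\mu,\hat\nu$. Write $N=\min(m,n)$. A **mesh estimator** is any measurable function of the arrays $f(X_i,Y_j)$ and $h(X_i,Y_j)$. An **informed estimator** may also use the values $\bar f(Y_j)$. The average-weight estimator is of the first kind, and the likelihood-ratio estimator is of the second.

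Unmarked norms are $L^2$ norms. Let $Kb(x)=\mathbb E[b(Y)\mid X=x]$, with adjoint $K^*a(y)=\mathbb E[a(X)\mid Y=y]$. Define
$$\psi=g(L)-\alpha,\qquad \varphi^\circ(y)=\mathbb E[g'(L(X))h(X,Y)\mid Y=y],\qquad \varphi=\varphi^\circ-\nu\varphi^\circ,$$
and
$$R_{\rm out}(t)=\min_b\{\|\psi-Kb\|^2+t\|b\|^2\}=t\langle\psi,(t+KK^*)^{-1}\psi\rangle,$$
$$R_{\rm in}(t)=\min_a\{\|\varphi-K^*a\|^2+t\|a\|^2\}=t\langle\varphi,(t+K^*K)^{-1}\varphi\rangle .$$
Both functions are increasing and concave. Since $K$ is a contraction,
$$\frac{t}{1+t}\|\varphi\|^2\le R_{\rm in}(t)\le\|\varphi\|^2. \tag{1}$$
If $a$ is the minimizer, the residual $r=\varphi-K^*a$ has mean zero and satisfies
$$Kr=ta,\qquad R_{\rm in}(t)=\langle\varphi,r\rangle=\|r\|^2+\|Kr\|^2/t. \tag{2}$$
The analogous statements hold for $R_{\rm out}$.

## 3 STOCHASTIC MESH METHOD WITH ROW-SUM CORRECTION

We call scenarios *rows* and paths *columns*. Write $w_i=w(X_i,\cdot)$, $h_i=h(X_i,\cdot)$, $s=n^{-1}\sum_lw_l$ and $s_i=(n-1)^{-1}\sum_{l\ne i}w_l$. The estimator of Feng, Liu, and Zhang (2022) is
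$$\bar\alpha=\frac1n\sum_{i=1}^n g\big(\hat\nu(h_iw_i/s_i)\big).$$
The factor $\bar f$ cancels in each ratio. A ratio with zero denominator is set to zero.

Every transition density integrates to one. So for scenarios $x_l$ and $u=\sum_lc_lw(x_l,\cdot)$, the quantity
$$D(u)=\hat\nu(u/s)-\nu u=\sum_lc_l\Big[\frac1m\sum_j\frac{f(x_l,Y_j)}{n^{-1}\sum_if(X_i,Y_j)}-1\Big]$$
can be computed without $\bar f$.

Our mesh estimators choose the $x_l$ and $c_l$ from a pilot part of the mesh. They compute $\bar\alpha-D(u)$ on fresh rows and columns, and project the result onto $[-N^{1/4},N^{1/4}]$. The pilot procedures are given in Appendices A.4 and A.6.

For the analysis, put $q=1/\max(s,\frac14)$ and $q_i=1/\max(s_i,\frac14)$. Let $\tilde\alpha$ and $\tilde D$ be the *truncated* versions of $\bar\alpha$ and $D$, which use $q_i$ and $q$ in place of $1/s_i$ and $1/s$.

## 4 ANALYSIS

Assumption 1 in Appendix A.1 defines a class $\mathcal P_B$ of nondegenerate models with bounded payoffs and moment bounds on $w$. Assumption 2 is a weaker fourth-moment condition. Unless a model is fixed, constants in $\lesssim$ and $\asymp$ depend only on $g$ and on the bound in the assumption being used.

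### 4.1 Analysis for $\bar\alpha$ and $D(u)$

**Lemma 1** Suppose that Assumption 2 holds and $n\ge2$.

(i) We have $\tilde\alpha-\alpha=(\hat\mu-\mu)(\psi-K\varphi)+(\hat\nu-\nu)\varphi+E_0$. For smooth $g$, $\mathbb EE_0^2\lesssim N^{-2}$. For $g(x)=(x-y_0)^+$ with $\mathbb P(L=y_0)=0$, $\mathbb EE_0^2=o(1/N)$. The likelihood-ratio estimator $n^{-1}\sum_ig(\hat\nu(h_iw_i))$ has the same expansion without $K\varphi$.

(ii) For fixed $u$, $\tilde D(u)=(\hat\nu-\nu)u-(\hat\mu-\mu)Ku+E_u$, where $\mathbb EE_u^2\lesssim\|u\|_4^2/(nN)$. Under Assumption 1, $\|u\|_4$ may be replaced by $\|u\|$.

(iii) The probability that a truncation is active at some $Y_j$ is $O(m/n^3)$. Under Assumption 1 it is $O(me^{-cn})$ for some $c>0$.

Thus the leading error of the corrected estimator is
$$(\hat\mu-\mu)\big(\psi-K(\varphi-u)\big)+(\hat\nu-\nu)(\varphi-u). \tag{3}$$

### 4.2 Analysis for the Optimal MSE

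Define
$$V(P)=\frac1nR_{\rm out}\Big(\frac nm+\frac1n\Big)+\frac1mR_{\rm in}\Big(\frac1m\Big). \tag{4}$$

**Theorem 1** Let $g$ be smooth and $B\ge1$. There is a constant $B'$, depending only on $B$ and $g$, such that the following hold for all $m,n$.

(i) There is a mesh estimator, depending only on $m,n,g,B$, with ${\rm MSE}\lesssim V(P)$ for every $P\in\mathcal P_B$.

(ii) For every $P\in\mathcal P_B$ there are models $P_+,P_-\in\mathcal P_{B'}$ with $V(P_\pm)\lesssim V(P)$ such that every mesh estimator has ${\rm MSE}\gtrsim V(P)$ under at least one of them. Under each, the law of all $n+m$ simulated points is within total variation distance $1/4$ of its law under $P$.

Part (i), applied with $B'$, also covers $P_\pm$. Hence $V(P)$ is the order of the minimax MSE over nearby models of comparable difficulty. This is the sense in which we call a rate optimal. Three consequences follow from (1).

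- If $m=n=k$, then $V\asymp1/k$ for every model in the class. The rate of Feng, Liu, and Zhang (2022) cannot be improved from their data.
- If $m\le n$, then $V\asymp1/n+R_{\rm in}(1/m)/m$. The second term is $o(1/m)$ exactly when $\varphi\perp\ker K$, and it is always $\gtrsim m^{-2}$. An MSE of order $1/n$ therefore requires $m\gtrsim\sqrt n$ paths. That many suffice if $\varphi$ is in the range of $K^*$.
- Paths beyond $m=n^2$ do not improve the order of the MSE.

**Theorem 2** Let $g$ be smooth and $m=n=k$. Both parts of Theorem 1 hold for informed estimators on $\mathcal P_B$, with $V$ replaced by
$$V_0(P)=\frac{R_{\rm out}(1/k)+R_{\rm in}(1/k)}{k}.$$

If $K$ and $K^*$ are injective, then $V_0=o(1/k)$. So although the two weighting schemes have the same published rate, the data they use have different optimal rates.

We next identify the constant. A *tilt* of $P$ is a family $P_\theta=((1+\theta a)\mu,(1+\theta b)\lambda,f,h)$ with $a,b$ bounded, $\mu a=0$ and $Kb=0$. Let $\Pi$ be the orthogonal projection onto $\ker K$.

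**Theorem 3** Suppose that Assumption 2 holds and $m/n\to\kappa\in(0,\infty)$. Let $g$ be smooth, or let $g(x)=(x-y_0)^+$ with $\mathbb P(L=y_0)=0$. Put
$$\sigma^2=\langle\psi,(I+\kappa KK^*)^{-1}\psi\rangle+\|\Pi\varphi\|^2/\kappa. \tag{5}$$

(i) There are mesh estimators, depending only on $m,n,g$, such that for every tilt
$$\limsup_n\ \sup_{|\theta|\le n^{-1/3}}n\,{\rm MSE}_\theta\le\sigma^2.$$

(ii) Suppose also that the bounded elements of $\ker K$ are dense in $\ker K$. For each $\epsilon>0$ there is a tilt along which every sequence of mesh estimators satisfies
$$\liminf_n\ \sup_{|\theta|\le n^{-1/3}}n\,{\rm MSE}_\theta\ge\sigma^2-\epsilon.$$

By Lemma 1, the asymptotic variance of $\sqrt n(\bar\alpha-\alpha)$ is $\|\psi-K\varphi\|^2+\|\varphi\|^2/\kappa$. For likelihood-ratio weights it is $\|\psi\|^2+\|\varphi\|^2/\kappa$. The second example below shows that both can exceed $\sigma^2$ by an arbitrarily large factor.

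## 5 EXAMPLES

**A continuum of exponents.** Let $X$ be uniform on the circle. Let $Y-X$ be an independent wrapped symmetric variance-gamma step with Fourier coefficients $(1+j^2)^{-\beta/2}$, where $\beta>1$. Take $h=(\cos y)^+$ and $g(x)=x^2$. Then $w$ is bounded and Assumption 1 holds for some $B$.

The range of $K$ is the Sobolev algebra $H^\beta$. It therefore contains $\psi$, so $R_{\rm out}(t)\asymp\min(t,1)$. Also $\varphi^\circ=2hK^2h$, where $K^2h$ is positive, even and $C^2$. The derivative of $\varphi^\circ$ has equal jumps at $\pm\pi/2$. Its Fourier coefficients are thus $c\,j^{-2}\cos(j\pi/2)+o(j^{-2})$ with $c\neq0$, and for $t\le1$,
$$R_{\rm in}(t)\asymp\sum_{j\ge1}j^{-4}\min(1,tj^{2\beta}).$$
For $\beta\ne3/2$ and $\gamma=\min(1,3/(2\beta))$, this gives
$$V\asymp\frac1{m+n}+\frac1{n^2}+\frac1{m^{1+\gamma}},\qquad V_0\asymp k^{-1-\gamma}.$$
Every exponent in $(1,2]$ occurs as an optimal exponent.

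**Black–Scholes.** Consider European calls on one asset, with a single inner step from the horizon $\tau$ to maturity $T$. The standardized log prices $X,Y$ are jointly normal with correlation $\rho=\sqrt{\tau/T}$. A Gaussian integral shows that $\iint w^p\,d\mu\,d\nu<\infty$ for $p>1$ exactly when $(p-1)\rho<1$. By Hölder's inequality, Assumption 2 holds when $\tau/T<1/9$. This includes the value $1/12$ used by Feng, Liu, and Zhang (2022).

The operator $K$ has eigenvalues $\rho^j$ in the Hermite basis, so $\ker K=\{0\}$. If $\psi\ne0$ has Hermite coefficients $\psi_j$, then
$$\sigma^2=\sum_{j\ge1}\frac{\psi_j^2}{1+\kappa\rho^{2j}}<{\rm Var}\,g(L(X)).$$
For every $\kappa>0$, the corrected mesh is asymptotically more accurate than averaging $g(L(X_i))$ with the exact pricing formula.

For an explicit comparison, take $h(x,y)=y$, $g(x)=x^+$ and $m=n$. The odd part of $\varphi^\circ(y)=y\,\mathbb P(X>0\mid Y=y)$ is $y/2$, so $\|\varphi\|^2\ge1/4$. On the other hand, $\sigma^2<\rho^2(\pi-1)/(2\pi)$. Both published estimators therefore have asymptotic variance more than $0.73\,T/\tau$ times the optimum.

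## 6 CONCLUSIONS

For smooth risk functions under Assumption 1, formula (4) is the optimal order of the MSE obtainable from the data of an average-weight mesh. Under the conditions of Theorem 3, formula (5) is the optimal constant. We have not treated indicator risk functions or tested finite-sample performance. The lower bounds concern estimators that use the mesh arrays, and do not restrict methods that exploit a closed form of the whole model.

## A APPENDICES

### A.1 Assumptions

**Assumption 1** (the class $\mathcal P_B$) We have $|h|\le1$, $\|\psi\|\ge1/B$, $\|\varphi\|\ge1/B$, and
$$\sup_x\int w^2d\nu\le B,\qquad \sup_y\int w^2d\mu\le B,\qquad \iint w^4d\mu\,d\nu\le B. \tag{6}$$

**Assumption 2** With $\Lambda(x)=1+\mathbb E[|h(X,Y)|\mid X=x]$, we have $\iint[\Lambda(1+|h|)w]^4d\mu\,d\nu<\infty$.

Assumption 1 implies Assumption 2. It also gives $\|Kb\|_\infty\le\sqrt B\|b\|$ and $\|Kb\|\le\sqrt B\|b\|_1$, and the same bounds for $K^*$. By (1), it gives $R_{\rm in}(t),R_{\rm out}(t)\gtrsim\min(t,1)$.

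Assumption 2 and Jensen's inequality give fourth moments for $w$, $hw$, $g'(L)hw$, $\psi$ and $\varphi$.

We will use the following bound for the mean $\bar\xi$ of $T$ centered i.i.d. elements of a Hilbert space. It follows by expanding the fourth power:
$$\mathbb E\|\bar\xi\|^4\lesssim T^{-2}(\mathbb E\|\xi\|^2)^2+T^{-3}\mathbb E\|\xi\|^4. \tag{7}$$

### A.2 Proof of Lemma 1

We have $|q-1|\le4|s-1|$ and $|q+s-2|\le4(s-1)^2$. By (7), $\mathbb E\,\nu((s-1)^4)\lesssim n^{-2}$. The same bounds hold for $(q_i,s_i)$, which is independent of $X_i$.

(i) Let
$$\Delta_i=\hat\nu(h_iw_iq_i)-L(X_i)=(\hat\nu-\nu)(h_iw_iq_i)+\nu(h_iw_i(q_i-1)).$$
Apply (7) to the first term, given the rows. Apply Cauchy–Schwarz and independence to the second. This gives
$$\mathbb E\Delta_i^4\lesssim N^{-2}. \tag{8}$$

Replace $g(L(X_i)+\Delta_i)$ by its linearization at $L(X_i)$. For smooth $g$, the error has $L^2$ norm $O(1/N)$. For the hockey-stick function, the error is at most $|\Delta_i|1\{|L(X_i)-y_0|\le|\Delta_i|\}$. By (8) and Hölder's inequality, its norm is $o(N^{-1/2})$.

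With $U_i=g'(L(X_i))h_iw_i$, the linear term is
$$(\hat\nu-\nu)U_i+(\hat\nu-\nu)(U_i(q_i-1))+\nu(U_i(q_i+s_i-2))-\nu(U_i(s_i-1)). \tag{9}$$
The second term has norm $O((mn)^{-1/2})$, by conditioning on the rows and Hölder's inequality. The third has norm $O(1/n)$, by Cauchy–Schwarz and independence.

Averaged over $i$, the first term is $(\hat\nu-\nu)\varphi$ plus a doubly centered average of norm $O((mn)^{-1/2})$. The average of the last term is
$$-(\hat\mu-\mu)K\varphi-\frac1{n(n-1)}\sum_{i\ne l}\nu\big((U_i-\varphi^\circ)(w_l-1)\big).$$
The double sum is a degenerate U-statistic with a square-integrable kernel, so its norm is $O(1/n)$. For likelihood-ratio weights, only the first term of (9) occurs.

(ii) The quantity $\tilde D(u)$ equals (9) with $(u,q,s)$ in place of $(U_i,q_i,s_i)$. The last term is exactly $-(\hat\mu-\mu)Ku$, and the third has norm $O(\|u\|/n)$. Put $\omega(y)=\int w^2d\mu$. The second term has second moment at most $16\,\nu(u^2\omega)/(mn)$, which gives both claims.

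(iii) Chernoff's bound and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ show that, for $T$ rows,
$$\mathbb P\Big(T^{-1}\sum_iw_i(y)<\tfrac12\Big)\le e^{-T/(8\omega(y))}. \tag{10}$$
Split the rows into two halves. If both half-averages are at least $1/2$ at $y$, then $s(y)$ and every $s_i(y)$ are at least $1/4$. Take a union bound over the columns. Then use either $\omega\le B$, or $e^{-x}\lesssim x^{-3}$ together with Jensen's inequality in the form $\omega^3\le\int w^4d\mu$. ∎

### A.3 Two Lemmas for the Pilot

The first lemma is a perturbed form of the gradient-descent argument of Cesa-Bianchi et al. (1996).

**Lemma 2** Let $(z_t,\chi_t)$, $t\le T$, be i.i.d., where $z_t$ lies in a Hilbert space, $\eta\|z_t\|^2\le1/2$ for some $\eta>0$, and $\mathbb E\chi_t^2<\infty$. Put $\ell(v)=\mathbb E(\chi_1-\langle v,z_1\rangle)^2$ and $S=\eta T$. Let $v_1=0$ and
$$v_{t+1}=v_t+\eta e_tz_t,\qquad e_t=\chi_t-\langle v_t,z_t\rangle+\varepsilon_t .$$
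Suppose that $v_t$ is independent of $(z_t,\chi_t)$ and that $\mathbb E\varepsilon_t^2\le\delta+\gamma\,\mathbb E\|v_t\|^2$. Then $\bar v=T^{-1}\sum_{t\le T}v_t$ satisfies, for an absolute constant $C$,
$$\mathbb E\big[\ell(\bar v)+\|\bar v\|^2/S\big]\le Ce^{C\gamma S}\Big(\delta+\inf_v\big[\ell(v)+\|v\|^2/S\big]\Big).$$

*Proof.* Fix $v$. Put $M=\delta+\ell(v)+\|v\|^2/S$ and $r_t=\chi_t-\langle v,z_t\rangle+\varepsilon_t$. Since $\langle v_t-v,z_t\rangle=r_t-e_t$,
$$\|v_{t+1}-v\|^2\le\|v_t-v\|^2+\eta r_t^2-\eta e_t^2/2 .$$
Moreover, $\mathbb Er_t^2\le(2+4\gamma S)M+4\gamma\,\mathbb E\|v_t-v\|^2$. Gronwall's inequality gives $\mathbb E\|v_t-v\|^2\le(3+4\gamma S)e^{4\gamma S}SM$.

Summing the display then gives $T^{-1}\sum_t\mathbb Ee_t^2\le Ce^{C\gamma S}M$. Finally, $\mathbb E\ell(v_t)=\mathbb E(e_t-\varepsilon_t)^2$, and convexity completes the proof. ∎

**Lemma 3** Suppose that (6) holds and $|G(x,y)|\lesssim1$. Put
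$$\varphi_G=\int Gw\,d\mu,\qquad R=\frac1T+\min_a\Big\{\|\varphi_G-K^*a\|^2+\frac{\|a\|^2}T\Big\}.$$
From the values of $f$ and $G$ on a $T\times T$ mesh, one can compute $c_1,\dots,c_T$ such that $\hat u=\sum_ic_iw_i$ satisfies $\mathbb E\|\varphi_G-\hat u\|^2\lesssim R$.

*Proof.* Give $\mathbb R^T$ the inner product $\langle v,v'\rangle_T=T^{-1}\sum_iv_iv_i'$. Let $W(y)=(w_i(y))_i$, $\Gamma(y)=(G(X_i,y))_i$ and $Q=\|W\|_T^2$.

Condition on the rows. Apply Lemma 2 along the columns, with
$$z=W/\sqrt Q,\qquad\chi=\langle\Gamma,z\rangle_T,\qquad\eta=1/2,\qquad\varepsilon_t=0 .$$
This is a Kaczmarz iteration, and $\bar f$ cancels in $z$. Set $\hat u=\langle\bar v,W\rangle_T$.

*The comparison vector.* Let $a$ attain the minimum in $R$, and let $v=(a(X_i))_i$. As in (2), $a=TK(\varphi_G-K^*a)$. Hence
$$1+\|a\|^2\lesssim TR,\qquad1+\|a\|_\infty^2\lesssim T^2R,\qquad1+\|a\|_4^4\lesssim T^3R^2 .$$
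In particular, $\mathbb E\|v\|_T^4\lesssim T^2R^2$.

The function $\langle\Gamma-v,W\rangle_T$ is an average of i.i.d. elements of $L^2(\nu)$. They have mean $\varphi_G-K^*a$ and norms $\lesssim1+|a(X_i)|$. By (7), the fourth moment of the norm of this average is $O(R^2)$. Also
$$\ell(v)\lesssim\|\langle\Gamma-v,W\rangle_T\|^2+T^2R\,\nu(Q<\tfrac14).$$
Since $Q\ge(T^{-1}\sum_iw_i)^2$, inequality (10) gives $\mathbb E\,\nu(Q<\frac14)\le e^{-T/(8B)}$. Lemma 2 now shows that
$$Z:=\mathbb E\big[\ell(\bar v)+\|\bar v\|_T^2/T\mid\text{rows}\big]\quad\text{satisfies}\quad\mathbb EZ^2\lesssim R^2 .$$

*Columns with large $Q$.* We claim that $\zeta=\nu(Q1\{Q>2B\})$ satisfies $\mathbb E\zeta^2\lesssim T^{-2}$. Write $Q=Q_1+Q_2$, where $Q_1$ averages $w_i^21\{w_i^2\le T\}$. Put $A=|Q_1-\mathbb EQ_1|$.

We have $Q\le B+A+Q_2$. On $\{Q>2B\}$ this implies $\max(A,Q_2)>B/2$ and $Q\le4\max(A,Q_2)$. Therefore
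$$\zeta\le4\,\nu Q_2+8\|A\|^2/B .$$
The variable $\nu Q_2$ averages i.i.d. variables in $[0,B]$ with mean at most $B/T$, so its second moment is $O(T^{-2})$. The summands of $Q_1$ have squared norm at most $TB$ and expected squared norm at most $B$. Thus (7) gives $\mathbb E\|A\|^4\lesssim T^{-2}$, which proves the claim.

*Conclusion.* Splitting the integral at $Q=2B$ gives
$$\|\langle\Gamma,W\rangle_T-\hat u\|^2\lesssim\ell(\bar v)+(1+\|\bar v\|_T^2)\zeta .$$
The right side has expectation at most $\mathbb EZ+\mathbb E[(1+TZ)\zeta]\lesssim R$, by Cauchy–Schwarz. Finally, $\mathbb E\|\langle\Gamma,W\rangle_T-\varphi_G\|^2\lesssim1/T$. ∎

### A.4 Proof of the Upper Bounds in Theorems 1 and 2

Since $V\gtrsim N^{-2}$ and $|\alpha|\lesssim1$, we may assume that $N$ is large. The final projection then does not increase the error. Discard all columns beyond the first $n^2$, which changes $V$ by at most a constant factor.

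Split the rows into five blocks of size $\lfloor n/5\rfloor$ and the columns into five blocks of size $\lfloor m/5\rfloor$. We analyze the procedure with all denominators truncated. By (10) and Lemma 1(iii), it differs from the computable procedure with probability $O(n^2e^{-cn})$. Because of the projection, this event adds $O(n^{-2})$ to the MSE.

Use one row block for denominators and one column block to form $\hat L(x)=\hat\nu(h(x,\cdot)w(x,\cdot)q)$, projected onto $[-1,1]$. The proof of (8) gives $\mathbb E\|\hat L-L\|^2\lesssim1/N$. Put $G=g'(\hat L)h$, so that $\|\varphi_G-\varphi^\circ\|\lesssim\|\hat L-L\|$. Reserve another pair of blocks for $\bar\alpha-D(\hat u)$.

**Case $m\le n$.** Apply Lemma 3 to fresh rows and columns with $T=\lfloor m/5\rfloor$. Since $K^*1=1$,
$$\mathbb E\|\varphi^\circ-\hat u\|^2\lesssim R_{\rm in}(1/m)+1/m\lesssim R_{\rm in}(1/m).$$
Lemma 1 and (3) give ${\rm MSE}\lesssim1/n+R_{\rm in}(1/m)/m+m^{-2}\lesssim V$.

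**Case $n<m\le n^2$.** Put $p=\lfloor m/n\rfloor$, $T=\lfloor n/5\rfloor$ and $\eta=c_0p/n$, where $c_0$ is a small constant. Use the three remaining row blocks as follows. The first defines new functions $s$ and $q$. The second defines $\tilde\varphi=T^{-1}\sum_iG(X_i,\cdot)w_i$, which satisfies $\mathbb E\|\tilde\varphi-\varphi^\circ\|^2\lesssim1/n$. The third supplies rows $X_t$, $t\le T$.

For each $t$, let $\hat\nu_t$ be the empirical law of $p$ fresh columns. Starting from $b_1=0$, set
$$b_{t+1}=b_t+\eta e_tw_t,\qquad e_t=g(\hat L(X_t))-\hat\nu_t\big(w_t(\tilde\varphi+b_t)q^2\big).$$
When no truncation is active, $\bar f$ cancels in each of $w_tq$, $\tilde\varphi q$ and $b_tq$. The coefficients of $\hat u=-\bar b$ are then computable.

Condition on $\hat L$, $s$ and $\tilde\varphi$. We apply Lemma 2 in $L^2(\nu)$, with $z_t=w_t$ and $\chi_t=\chi(X_t)$, where $\chi=g(L)-K\varphi^\circ$. The perturbation $\varepsilon_t$ has three parts.

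- The errors in $\hat L$ and $\tilde\varphi$ have mean square $\lesssim\|\hat L-L\|^2+\|\tilde\varphi-\varphi^\circ\|^2$.
- The bias $K((q^2-1)(\tilde\varphi+b_t))$ has norm $\lesssim\|s-1\|\,\|\tilde\varphi+b_t\|$, because $\|Kb\|\le\sqrt B\|b\|_1$.
- The sampling error of $\hat\nu_t$, averaged over $X_t$, has mean square $\lesssim\|\tilde\varphi+b_t\|^2/p$, by (6).

So, for a constant $C_1$ that does not depend on $c_0$, we may take
$$\gamma=C_1(\|s-1\|^2+1/p),\qquad\delta=C_1(\|\hat L-L\|^2+\|\tilde\varphi-\varphi^\circ\|^2)+\gamma\|\tilde\varphi\|^2 .$$
Here $S\asymp p$ and $\gamma S\le C_1c_0(n\|s-1\|^2+1)$.

A mean of $T$ independent centered Hilbert-space elements of norm at most $\sqrt B$ has norm exceeding $x$ with probability at most $2e^{-Tx^2/(2B)}$ (Pinelis 1994, Theorem 3.5). This applies to $s-1$. For small $c_0$ we obtain $\mathbb Ee^{C\gamma S}\lesssim1$ and $\mathbb E\gamma e^{C\gamma S}\lesssim1/p$.

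Let $b^\circ$ attain $R_{\rm out}(1/p)$, and use $b^\circ+\alpha-\varphi^\circ$ as the comparison vector. Since $s$ is independent of $(\hat L,\tilde\varphi)$, Lemma 2 gives
$$\mathbb E\big[\|\chi-K\bar b\|^2+\|\bar b\|^2/p\big]\lesssim R_{\rm out}(1/p)+1/p\lesssim R_{\rm out}(n/m).$$
By Lemma 1, (3) and $m\le n^2$,
$${\rm MSE}\lesssim\frac{\mathbb E\|\chi-K\bar b\|^2}n+\frac{1+\mathbb E\|\bar b\|^2}m\lesssim V .$$

**Informed estimators.** Construct $\hat u$ as in the first case. Now $w$ is observed, and (6) is symmetric in rows and columns. Lemma 3 therefore also applies to the transposed mesh with $G(x,y)=g(\hat L(x))$. On fresh blocks it yields $\hat v=\sum_jc_jw(\cdot,Y_j)$ with $\mathbb E\|g(L)-\hat v\|^2\lesssim R_{\rm out}(1/k)$.

On the reserved blocks, subtract $(\hat\nu-\nu)\hat u+(\hat\mu-\mu)\hat v$ from the likelihood-ratio estimator. The two exact means are the sums of the respective coefficients. Lemma 1(i) gives ${\rm MSE}\lesssim V_0$. ∎

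### A.5 Proof of the Lower Bounds in Theorems 1 and 2

Let $\pi=w\cdot(\mu\otimes\nu)$ be the joint law, and let $\epsilon>0$ be small in terms of $B$ and $g$. We construct three pairs of models. In the first two, a rare new state absorbs the failure of a perturbed density to integrate to one. The payoff is zero at a new state and unchanged elsewhere.

**Pair I: a hidden path.** Put $\delta=m^{-1/2}$ and $R=R_{\rm in}(\delta^2)$. Let $r$ be the residual in (2), and set $b=\epsilon\delta r/\sqrt R$. We have $R\gtrsim\delta^2$ and $\|r\|_\infty\le\|\varphi\|_\infty+\sqrt{BR}/\delta$. Hence
$$\nu b=0,\quad\|b\|\le\epsilon\delta,\quad\|Kb\|\le\epsilon\delta^2,\quad\|b\|_\infty\lesssim\epsilon,\quad\langle\varphi,b\rangle=\epsilon\delta\sqrt R .$$
Define $d=|Kb|+\epsilon\delta^2$, $\varrho=1/(1+d)$ and $c_\pm=(d\mp Kb)\varrho$. Then
$$\|d\|\le2\epsilon\delta^2,\qquad\|d\|_\infty\lesssim\epsilon\delta,\qquad\epsilon\delta^2\lesssim c_\pm\le2d. \tag{11}$$

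Let $\pi_\pm$ equal $\varrho(x)(1\pm b(y))\pi$ on the original space, and give a new path $\dagger_\pm$ the joint mass $c_\pm(x)\mu(dx)$. The law of $X$ remains $\mu$. Take $\lambda_\pm$ to be $(1\pm b)\lambda$ plus a unit mass at $\dagger_\pm$. On the original space, both models then have transition density $\varrho f$ and marginal density $\bar fK^*\varrho$.

Their losses are $\varrho(L\pm H)$, where $H(x)=\int hbw\,d\nu=O(\epsilon\delta)$. Taylor's theorem gives
$$\alpha_+-\alpha_-=2\epsilon\delta\sqrt R+O(\epsilon^2\delta^2). \tag{12}$$

**Pair II: a hidden scenario.** Exchange the roles of rows and columns. Thus $\delta=n^{-1/2}$, $R=R_{\rm out}(\delta^2)$, and $a=\epsilon\delta r/\sqrt R$ for the corresponding residual $r$. Define $d,\varrho,c_\pm$ from $K^*a$.

Let $\pi_\pm=(1\pm a(x))\varrho(y)\pi$ on the original space, and give a new scenario $\dagger_\pm$ the joint mass $c_\pm\nu$. Keep $\lambda$. Both models have marginal density $\bar f$. On the original scenarios, both have transition density $f\varrho/K\varrho$ and the same loss $L'=L+O(\epsilon\delta)$. Hence
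$$\alpha_+-\alpha_-=2\int a\,(K\varrho)\,\big(g(L')-g(0)\big)\,d\mu,$$
and (12) holds again.

**Pair III: reweighted scenarios, for $m\le n^2$.** Put $\delta=n^{-1/2}$, $R=R_{\rm out}(n/m)$, and $a=\epsilon\delta r/\sqrt R$ for the corresponding residual. Since $n/m\ge\delta^2$, we again have $R\gtrsim\delta^2$ and $\|a\|_\infty\lesssim\epsilon$. Identity (2) gives
$$n\|a\|^2+m\|K^*a\|^2=\epsilon^2. \tag{13}$$
Take $\mu_\pm=(1\pm a)\mu$ and keep $f$ and $\lambda$. Then $\nu_\pm=(1\pm K^*a)\nu$, and (12) holds with no error term.

**Indistinguishability.** In Pair I, $\nu_\pm$ has density $(1\pm b)(1+O(\epsilon\delta^2))$ with respect to $\nu$ on the original space, and mass $O(\epsilon\delta^2)$ at the new path. Its squared Hellinger distance from $\nu$ is $O(\epsilon/m)$. Pair II is symmetric, and (13) handles Pair III.

In each case the law of the whole sample is therefore within total variation distance $O(\sqrt\epsilon)\le1/4$ of its law under $P$. The samples under $P_+$ and $P_-$ can be coupled to agree with probability at least $1/2$. We take $\dagger_+\ne\dagger_-$, so no new state is drawn on that event, and the arrays coincide. For Pairs I and II the marginal densities coincide too.

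By (12) and $R\gtrsim\delta^2$, for small fixed $\epsilon$ every mesh estimator satisfies
$$\max_\pm{\rm MSE}_\pm\ge(\alpha_+-\alpha_-)^2/8\gtrsim\delta^2R. \tag{14}$$
For Pairs I and II this also holds for informed estimators.

**Membership in the class.** Use primes for any of these alternatives. The following hold on the original spaces.

- The marginal laws have densities $1+O(\epsilon)$ with respect to $\mu$ and $\nu$.
- We have $w'=A_1(x)A_2(y)w$ with $A_1,A_2=1+O(\epsilon\delta)$. Indeed, $w'/w$ equals $\varrho/K^*\varrho$, $\varrho/K\varrho$ and $1/(1\pm K^*a)$ in the three pairs.
- The marginal laws and both conditional laws change by $O(\epsilon\delta)$ in total variation, uniformly in the conditioning point. This uses (11) and $K|b|,K^*|a|\lesssim\epsilon\delta$.

It follows that $\psi'-\psi$ and $\varphi'-\varphi$ are uniformly $O(\epsilon\delta)$ there. Nondegeneracy is thus preserved.

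At the hidden path, $w'=c/\mu c$ with $c=c_\pm$. Its contributions to the three quantities in (6) are
$$\frac{\|c\|_\infty^2}{\mu c},\qquad\frac{\mu(c^2)}{(\mu c)^2},\qquad\frac{\mu(c^4)}{(\mu c)^3}.$$
All three are $O(1)$ by (11). The hidden scenario is symmetric. Hence $P_\pm\in\mathcal P_{B'}$.

**Comparable difficulty.** Let $t\ge\delta^2$, and let $v$ attain $R_{\rm in}(t)$. Put $v'=v/(A_1\,d\mu'/d\mu)$ on the original scenarios, and $v'=0$ at a new scenario. On the original paths, $K'^*v'=A_2K^*v$, and $\|K^*v\|\le2\|\varphi\|$. A hidden path contributes $O(\delta^2(1+\|v\|^2))$ to the squared residual. Therefore
$$R'_{\rm in}(t)\lesssim R_{\rm in}(t)+\delta^2\lesssim R_{\rm in}(t)\qquad(t\ge\delta^2). \tag{15}$$
The same argument applies to $R_{\rm out}$.

**Choice of pair.** If $m\le n$ and the second term of (4) is the larger, use Pair I. Otherwise the first term is $\gtrsim V$, because it is $\gtrsim1/m$ when $m>n$. In that case use Pair III if $m\le n^2$ and Pair II if $m>n^2$.

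Now (14) gives the bound $\gtrsim V(P)$. Inequality (15) controls both terms of $V(P_\pm)$, except the second when $m>n$. That term is $\lesssim1/m\lesssim V(P)$.

For Theorem 2, use Pair I or II according to the larger term of $V_0$. ∎

### A.6 Proof of Theorem 3

(i) Define
$$J(u)={\rm Var}_\mu\big(\psi-K(\varphi-u)\big)+\kappa^{-1}{\rm Var}_\nu(\varphi-u).$$
The functions $K^*v$ with $v$ bounded are dense in $(\ker K)^\perp$. Hence
$$\inf_vJ(K^*v)=R_{\rm out}(1/\kappa)+\|\Pi\varphi\|^2/\kappa=\sigma^2. \tag{16}$$

Set aside $p=\lceil\log n\rceil$ rows $X_i^\circ$, and write $u_c=\sum_ic_iw(X_i^\circ,\cdot)$. Also set aside $r=\lceil n^{1/3}\rceil$ independent pilot meshes, each with $r$ rows and $\lceil rm/n\rceil$ columns. These use $o(n)$ points in total.

Choose $\hat c\in[-1,1]^p$ to minimize the sample variance of $\bar\alpha-D(u_c)$ across the pilot meshes. Apply the estimator of Section 3 with $u_{\hat c}$ to the remaining rows and columns.

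By Lemma 1, in each pilot mesh
$$\sqrt r(\tilde\alpha-\alpha)=Z_0+e_0,\qquad\sqrt r\,\tilde D(w(X_i^\circ,\cdot))=Z_i+e_i .$$
Here the linear terms $Z_i$ have bounded fourth moments, $\mathbb Ee_0^2\to0$, and $\mathbb Ee_i^2\lesssim1/r$ for $i\ge1$. Given the $X_i^\circ$, the variance of $Z_0-\sum_ic_iZ_i$ is $(1+o(1))J(u_c)$.

Each sample covariance of the $Z_i$ has expected absolute error $O(r^{-1/2})$. The largest error in the sample variance over $c\in[-1,1]^p$ therefore has expectation $O(p^2/\sqrt r)$. The $e_i$ change the sample standard deviation, uniformly in $c$, by a variable of $L^2$ norm $o(1)+O(p/\sqrt r)$.

By Lemma 1(iii), some pilot truncation is active with probability $O(1/r)$. Since $\sup_cJ(u_c)$ has $L^2$ norm $O(p^2)$, this event contributes $O(p^2/\sqrt r)$ to $\mathbb EJ(u_{\hat c})$. All these errors tend to zero.

For bounded $v$, compare $\hat c$ with $c_i=v(X_i^\circ)/p$, which is feasible for large $n$. It satisfies $\mathbb E\|u_c-K^*v\|^2=O(1/p)$. Thus $\limsup\mathbb EJ(u_{\hat c})\le J(K^*v)$.

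In the main mesh, the remainders in Lemma 1 have second moment $o(1/n)+O(p^2/n^2)$. Active truncations contribute $O(n^{-3/2})$, because of the projection. Equations (3) and (16) give $\limsup n\,{\rm MSE}\le\sigma^2$.

Now take any sequence $\theta_n\to0$. Under $P_\theta$ we have $w_\theta=w/(1+\theta K^*a)$ and $L_\theta=L+\theta H$, where $H=\int hbw\,d\nu$. So Assumption 2 holds uniformly. The hockey-stick remainder is still $o(n^{-1/2})$, because $L_{\theta_n}\to L$ and $\mathbb P(L=y_0)=0$. Dominated convergence gives $J_{\theta_n}(K_{\theta_n}^*v)\to J(K^*v)$ for each bounded $v$. The same proof therefore applies along $\theta_n$, which gives the stated uniformity.

(ii) Along a tilt, $f$ and $h$ are fixed, so a mesh estimator is a fixed function of the simulated points. We have $\nu_\theta=(1+\theta K^*a)(1+\theta b)\nu$ and $K^*a\perp b$. Uniformly for $|\theta|\le n^{-1/3}$, the Fisher information of the sample is
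$$I_n(\theta)=n\big(\|a\|^2+\kappa\|K^*a\|^2+\kappa\|b\|^2+o(1)\big).$$
The function $\alpha(\theta)=\int(1+\theta a)g(L+\theta H)\,d\mu$ is locally Lipschitz. Where it exists, its derivative tends to $\langle\psi,a\rangle+\langle\varphi,b\rangle$ as $\theta\to0$.

Let $\xi$ be a smooth prior density on an interval, vanishing at the endpoints. The van Trees inequality (Gill and Levit 1995) bounds the Bayes MSE below by
$$\frac{(\int\alpha'\xi)^2}{\int I_n\xi+\int(\xi')^2/\xi}.$$
Rescale a fixed prior of finite information to $[-n^{-1/3},n^{-1/3}]$. Its information is then $O(n^{2/3})$, so the lower limit in (ii) is at least
$$\frac{(\langle\psi,a\rangle+\langle\varphi,b\rangle)^2}{\langle a,(I+\kappa KK^*)a\rangle+\kappa\|b\|^2}.$$
We may assume $\sigma^2>0$. The ratio equals $\sigma^2$ at $a=(I+\kappa KK^*)^{-1}\psi$ and $b=\Pi\varphi/\kappa$. Approximating this pair by admissible bounded functions proves the claim. ∎
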